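# Subadditivity of drawdown capital under optimal per-loss reinsurance and investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether dependent classes of insurance business should share one balance sheet when the aim is to avoid drawdown. In the diffusion model with per-loss reinsurance and investment, we compare the minimum drawdown probability of a pooled insurer with those of its parts. If the drawdown level can no longer move, the pooled probability is at most an explicit weighted average of the separate ones. For a moving level, we prove a sharp power-mean inequality for insurers that start at their running maxima, under a condition that holds whenever the squared Sharpe ratio of the risky asset is at least twice the interest rate. In such a market, the capital needed to keep the drawdown probability below a given level is subadditive at every level and under every dependence structure, although it is of Value-at-Risk type. Furthermore, for every positive drawdown proportion, we find states in which the pooled insurer is strictly less safe than each of its parts, and we bound this effect.

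## 1 Introduction

Drawdown occurs when the surplus falls to a proportion $\alpha$ of its running maximum. For a single insurer with diffusion dynamics, the minimization of its probability is well understood. Pestien and Sudderth [14] showed that the probability of ruin is minimized by maximizing the ratio of drift to variance. Bäuerle and Bayraktar [5], Angoshtari et al. [1] and Han et al. [11] found that the same rule is optimal for drawdown. Han and Liang [10] solved the per-loss reinsurance and investment problem for classes of business linked by a common shock.

In [10], all classes feed one surplus process. Each class could instead be run by its own insurer, with its own capital and optimal strategy. This raises a question. *If every separate insurer has drawdown probability at most $\varepsilon$, does the pooled insurer meet the same standard with the same total capital?* Running $k$ optimal strategies side by side gives only the bound $k\varepsilon$. Moreover, the required capital is of Value-at-Risk type, and such requirements are generally not subadditive; see Artzner et al. [2].

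The closest earlier results concern other criteria or uncontrolled surplus processes. Trufin et al. [15] studied the capital that bounds the ruin probability in the compound Poisson model, and obtained subadditivity under additional assumptions on the claims, such as exchangeability. The reciprocal of the adjustment coefficient is subadditive (Aumann and Serrano [4]), which answers the question for Brownian motions with constant coefficients. Gerber and Shiu [9] studied mergers under a dividend criterion, and Denuit et al. [8] gave conditions under which linear risk sharing lowers individual ruin probabilities. To our knowledge, the question has not been considered for surplus-dependent optimal strategies, even for ruin.

This paper makes three contributions. Firstly, when the drawdown level is fixed, as it is for ruin, the answer is always yes (Theorem 4.1). Secondly, let the level move, and let insurer $i$ start at its running maximum $m_i$ with minimum drawdown probability $\phi_i$. Our main result, Theorem 4.2, states that the pooled probability $\phi$ satisfies
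$$
\frac{m_1+\dots+m_k}{(1-\phi)^{1-\alpha}}\le\sum_{i=1}^k\frac{m_i}{(1-\phi_i)^{1-\alpha}}.
$$
It requires one condition on the pooled insurer, for which $(\mu-r)^2/\sigma^2\ge 2r$ is sufficient. Thus $\phi\le\max_i\phi_i$, and in such a market the pooled capital can be allocated so that no group of classes gains by leaving. Thirdly, for every $\alpha\in(0,1)$ the answer can be no in other states (Theorem 5.2). Ruin and drawdown therefore respond differently to pooling, although they have the same optimal strategy.

The proof for a fixed level adapts Wilson's [16] aggregation of risk tolerances. For a moving level, the main step is to find a transform of the drawdown hazard that is subadditive. We prove its subadditivity by a maximum principle in the spirit of Korevaar [12], and conclude with the parametrization used for one-dimensional Brunn–Minkowski inequalities, as in Borell [6].

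Section 2 describes the model, and Section 3 identifies the value function. Section 4 proves the pooling inequalities, and Section 5 treats arbitrary states. Section 6 gives the consequences for capital and a numerical example, and Section 7 concludes.

## 2 Model and problem formulation

There are $n$ classes of business. Claim vectors $\xi=(\xi_1,\dots,\xi_n)$ arrive according to a compound Poisson process whose intensity measure $\Pi$ on $[0,\infty)^n$ is finite and has finite second moments. In the common shock model of [10], $\Pi$ is $\lambda F_1\otimes\dots\otimes F_n$ plus, for each $l$, the measure $\lambda_lF_l$ on the $l$th axis. We allow any $\Pi$.

A retention is a Borel function $h$ with $0\le h(x)\le x$. Class $l$ earns premium at rate $c_l$ and pays the reinsurer at rate
$$
\delta_l(h)=\int\Big[(1+\eta_l)\big(\xi_l-h(\xi_l)\big)+\Lambda_l\big(\xi_l-h(\xi_l)\big)^2\Big]\,\Pi(d\xi),\qquad \eta_l,\Lambda_l\ge0 .
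$$
This covers the expected value and variance principles, applied class by class. We assume $\int\xi_l\,d\Pi<c_l<\delta_l(0)$ and put $\kappa_l=\delta_l(0)-c_l$. The expected net income of the class is $-\kappa_l+\varrho_l(h)$, where
$$
\varrho_l(h)=\int h(\xi_l)\big[\eta_l+\Lambda_l\big(2\xi_l-h(\xi_l)\big)\big]\,\Pi(d\xi)
$$
is concave in $h$. The interest rate is $r>0$. An independent risky asset has drift $\mu>r$ and volatility $\sigma>0$, and we write $\Delta=(\mu-r)^2/(2\sigma^2)$.

A *portfolio* is a nonzero vector $\mathbf p\in[0,\infty)^n$, whose holder takes the share $p_l$ of all cash flows of class $l$. A group of classes corresponds to an indicator vector. For a control $\nu=(h_1,\dots,h_n,\pi)$, in which $\pi$ is the amount held in the risky asset, put
$$
\kappa=\sum_lp_l\kappa_l,\qquad \varrho(\nu)=(\mu-r)\pi+\sum_lp_l\varrho_l(h_l),\qquad v(\nu)^2=\sigma^2\pi^2+\int\Big(\sum_lp_lh_l(\xi_l)\Big)^2d\Pi .
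$$
As in [10], the surplus is the diffusion approximation
$$
dU_t=\big[rU_t-\kappa+\varrho(\nu_t)\big]dt+v(\nu_t)\,dB_t,\qquad U_0=u .
$$
Admissible strategies are progressively measurable with $\int_0^t\pi_s^2ds<\infty$, and weak solutions are allowed.

Fix $\alpha\in[0,1)$ and write $\bar\alpha=1-\alpha$. For $m>0$ and $\alpha m\le u\le m$, let
$$
M_t=m\vee\sup_{s\le t}U_s,\qquad \tau_\alpha=\inf\{t:U_t\le\alpha M_t\},\qquad \phi(u,m)=\inf_\nu\mathbb P(\tau_\alpha<\infty).
$$
The *safe level* is $b=\kappa/r$. If $u\ge b$ and $u>\alpha m$, the zero control gives $\phi(u,m)=0$.

Throughout, $\mathbf p=\mathbf p^1+\dots+\mathbf p^k$. From now on, a subscript $i$ refers to the insurer holding $\mathbf p^i$, and quantities without a subscript refer to the pooled insurer. Thus $b=\sum b_i$, $u=\sum u_i$ and $m=\sum m_i$. We ask whether
$$
\phi(u,m)\le\max_i\phi_i(u_i,m_i).\tag{2.1}
$$

**Remark 2.1.** The question is meaningful only if pooling does not itself raise the price of reinsurance. If a variance loading is charged on the total ceded loss, as in one variant in [10], the covariance term makes $b>\sum b_i$. Then (2.1) fails trivially at $u_i=m_i=b_i$.

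## 3 Verification theorem

In this section, we express $\phi$ through one function of the surplus. Let $J(0)=0$ and
$$
J(\zeta)=\sup_\nu\Big\{\varrho(\nu)-\frac{v(\nu)^2}{2\zeta}\Big\},\qquad\zeta>0 .
$$

**Lemma 3.1.** *The function $J$ is a concave increasing bijection of $[0,\infty)$. The risk tolerance $z(x)=J^{-1}\big((\kappa-rx)^+\big)$, $x\ge0$, has the following properties.*

*(i) It is non-increasing, Lipschitz with constant $r/\Delta$, and positive exactly on $[0,b)$. In particular, $\int^bdx/z(x)=\infty$.*

*(ii) For $t>0$, the risk tolerance of $t\mathbf p$ is $tz(x/t)$.*

*(iii) For all $x_1,\dots,x_k\ge0$,*
$$
z(x_1+\dots+x_k)\le z_1(x_1)+\dots+z_k(x_k).\tag{3.1}
$$

**Proof.** Retentions are nonnegative, so the Cauchy–Schwarz inequality gives $\varrho\le\Gamma v$ for some constant $\Gamma$. Hence $J(\zeta)\le\Gamma^2\zeta/2$. The best investment is $\pi=(\mu-r)\zeta/\sigma^2$, and it contributes $\Delta\zeta$. The remainder $J(\zeta)-\Delta\zeta$ is nonnegative and non-decreasing. The expression being maximized is jointly concave in $(\nu,\zeta)$, so $J$ is concave. This proves the first assertion and (i). Part (ii) follows by scaling $\pi$ and $\zeta$.

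For (iii), take controls $\nu^i$ for the separate insurers. Let $\nu$ invest $\sum_i\pi^i$ and use the retentions $h_l=\sum_ip_l^ih_l^i/p_l$, with $h_l=0$ if $p_l=0$. Concavity gives $\varrho(\nu)\ge\sum_i\varrho_i(\nu^i)$, and the triangle inequality gives $v(\nu)\le\sum_iv_i(\nu^i)$. Since $(\sum v_i)^2/\sum\zeta_i\le\sum v_i^2/\zeta_i$, we obtain $J(\sum\zeta_i)\ge\sum J_i(\zeta_i)$. Here the zero control is used when $\zeta_i=0$. Taking $\zeta_i=z_i(x_i)$ gives $J(\sum z_i(x_i))\ge(\kappa-r\sum x_i)^+$, which is (3.1). ∎

For $0\le a<b$ and $y\ge a$, define
$$
g(a,y)=\int_a^{y\wedge b}\exp\Big(-\int_a^x\frac{dw}{z(w)}\Big)dx,\qquad \ell(a)=g(a,b),\qquad R(a,y)=\frac{g(a,y)}{\ell(a)} .
$$
For $a<y<b$, define also
$$
L(a,y)=\int_a^y\exp\Big(\int_x^y\frac{dw}{z(w)}\Big)dx\;>\;y-a .
$$
The function $g(a,\cdot)$ is concave, and $\ell$ is non-increasing because $z$ is. Direct calculation gives
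$$
\partial_y\ln g=\frac1L,\qquad \partial_a\ln g=\frac1{z(a)}-\frac1g,\qquad \partial_yL=1+\frac L{z(y)},\qquad \frac1g-\frac1{\ell(a)}=\frac{\ell(y)}{\ell(a)L}.\tag{3.2}
$$
For $\alpha m<b$, put
$$
V(u,m)=\frac{g(\alpha m,u)}{g(\alpha m,m)}\exp\Big(-\int_{m\wedge b}^b\frac{dy}{L(\alpha y,y)}\Big).\tag{3.3}
$$
Integrating the derivative of $y\mapsto\ln R(\alpha y,y)$ by means of (3.2) gives a second form,
$$
V(u,m)=R(\alpha m,u)\,e^{-I(m)},\qquad I(m)=\alpha\int_{m\wedge b}^b\Big(\frac1{g(\alpha y,y)}-\frac1{\ell(\alpha y)}\Big)dy\ \ge0 .\tag{3.4}
$$
Formula (3.3) is of Lehoczky's type [13]. The next theorem is known in the settings of [1, 10, 11], and we adapt the standard proof to our model.

**Theorem 3.1.** *If $\alpha m<b$, then $\phi(u,m)=1-V(u,m)$.*

**Proof.** We may assume $\alpha m<u<b$. Fix $u<b'<b''<b$. Let $T_{b'}$ be the hitting time of $b'$, and let $T=\tau_\alpha\wedge T_{b'}$. Every control satisfies
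$$
rx-\kappa+\varrho(\nu)-\frac{v(\nu)^2}{2z(y)}\le r(x-y),\qquad y<b.\tag{3.5}
$$
With $y=b''$, this shows that before $T$ the bounded process $e^{-U/z(b'')}$ has drift bounded below by a positive constant. Hence $T<\infty$ almost surely.

We have $V_u>0$, $zV_{uu}+V_u=0$, $V(\alpha m,m)=0$, and $V_m(m,m)=0$ for $m<b$. By (3.5) with $y=x$, the process $V(U,M)$ stopped at $T$ is a bounded supermartingale. Therefore
$$
V(u,m)\ge V(b',m\vee b')\,\mathbb P(\tau_\alpha=\infty).
$$
Letting $b'\uparrow b$ gives $1-\phi\le V$.

Conversely, fix $K>1$. For each $x<b$ we have $J(Kz(x))>\kappa-rx$. So some control with $\pi=(\mu-r)Kz(x)/\sigma^2$ satisfies $rx-\kappa+\varrho>v^2/(2Kz(x))$, and the same control does so near $x$. By compactness, this inequality holds on $[0,b)$ for a feedback control that is piecewise constant on compact subintervals. Its coefficients are bounded and its volatility is locally bounded away from zero, so a weak solution exists. Switch to the zero control if $b$ is reached.

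Let $V^K$ be (3.3) with $Kz$ in place of $z$. Then $V^K(U,M)$ stopped at $T$ is a bounded submartingale, so $\mathbb P(T_{b'}<\tau_\alpha)\ge V^K(u,m)$. Under this strategy, a path that reaches every $b'<b$ before drawdown never suffers drawdown. Hence $1-\phi\ge V^K$. Finally, let $K\downarrow1$ and use dominated convergence. ∎

## 4 Pooling and the value function

Inequality (3.1) compares the insurers locally. In this section, we turn it into comparisons of probabilities.

### 4.1 The fixed drawdown level

**Lemma 4.1.** *Let $0\le a_i<b_i$, $u_i\ge a_i$ and $a=\sum a_i$. Then*
$$
R(a,u)\ge\sum_iw_iR_i(a_i,u_i),\qquad w_i=\frac{\ell_i(a_i)}{\sum_j\ell_j(a_j)}.\tag{4.1}
$$

**Proof.** We may assume $a<u<b$. Let $x_i(t)$ solve $x_i'=z_i(x_i)$ with $x_i(0)=a_i$. Then $x=\sum x_i$ maps $[0,\infty)$ increasingly onto $[a,b)$. Define $\hat z(x(t))=x'(t)$, and build $\hat g,\hat L,\hat R$ from $\hat z$. By (3.1), $\hat z\ge z$, and so $\hat L\le L$. Since $R(a,u)=\exp\big(-\int_u^bdy/L(a,y)\big)$, it follows that $R(a,u)\ge\hat R(a,u)$.

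By construction,
$$
\hat g(a,x(t))=\int_0^te^{-s}x'(s)\,ds=\sum_ig_i(a_i,x_i(t)).
$$
In particular, $\hat g(a,b)=\sum\ell_i(a_i)$. Choose $t$ with $x(t)=u$. Concavity gives
$$
g_i(a_i,u_i)\le g_i(a_i,x_i(t))+e^{-t}\big(u_i-x_i(t)\big).
$$
On summing, the last terms cancel, so $\sum g_i(a_i,u_i)\le\hat g(a,u)$. Division by $\hat g(a,b)$ proves (4.1). ∎

**Theorem 4.1.** *Suppose that $\alpha m_i<b_i$ for all $i$, and let $w_i$ be given by (4.1) with $a_i=\alpha m_i$. If $\alpha=0$ or $m\ge b$, then*
$$
\phi(u,m)\le\sum_iw_i\,\phi_i(u_i,m_i).
$$

**Proof.** In both cases $I(m)=0$, so (3.4) gives $V(u,m)=R(\alpha m,u)$. It also gives $V_i(u_i,m_i)\le R_i(\alpha m_i,u_i)$. Now apply Lemma 4.1. ∎

### 4.2 The moving drawdown level

When the level moves, the hazard $1/L(\alpha y,y)$ in (3.3) depends on $z$ over a sliding window, and the preceding argument no longer applies. We impose the following condition on the pooled insurer only.

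**Assumption 1.** *$z(x)-z(y)\le y-x$ whenever $\alpha m\le x\le y$.*

By Lemma 3.1(i), Assumption 1 holds for all portfolios and states if $\Delta\ge r$. With a Sharpe ratio of $0.4$, for instance, this allows any interest rate up to $8\%$. Example 6.1 shows that the assumption can also hold when $\Delta<r$.

For $a<y<b$, define
$$
H(a,y)=\frac{D^2}{2\,(L(a,y)-D)},\qquad D=y-a.\tag{4.2}
$$
Put $H(a,a)=z(a)$, and $H(a,y)=0$ for $y\ge a\vee b$. For $a<b$, we have $L=D+D^2/(2z(a))+o(D^2)$ as $D\downarrow0$, and $L\to\infty$ as $y\uparrow b$. Hence $H(a,\cdot)$ is continuous on $[a,\infty)$. It is continuously differentiable on $(a,b)$.

Substituting $L=D+D^2/(2H)$ into the third identity in (3.2) gives
$$
z(y)\,(2H+qD)=H\,(2H+D),\qquad q=-\partial_yH(a,y),\quad a<y<b.\tag{4.3}
$$
These facts hold for every insurer. Assumption 1 is used only to bound $q$.

**Lemma 4.2.** *Under Assumption 1, $0\le-\partial_yH(a,y)\le1$ for $\alpha m\le a<y<b$.*

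**Proof.** By (4.3), the claim is equivalent to $H\le z(y)\le H+D/2$. Write
$$
L=\int_0^DE(w)\,dw,\qquad E(w)=\exp\int_{y-w}^y\frac{dx}{z(x)} .
$$
Assumption 1 gives $z(y-w)\le z(y)+w$, and hence $E(w)\ge1+w/z(y)$. Therefore $L-D\ge D^2/(2z(y))$, that is, $H\le z(y)$.

Since $z$ is non-increasing, $0\le E'\le E/z(y)$. Integration by parts and Chebyshev's integral inequality give
$$
L-D=\int_0^D(D-w)E'(w)\,dw\le\frac1{z(y)}\int_0^D(D-w)E(w)\,dw\le\frac{DL}{2z(y)} .
$$
Thus $z(y)\le DL/(2(L-D))=H+D/2$. ∎

**Lemma 4.3.** *Under Assumption 1, if $\alpha m_i\le a_i\le y_i$ for all $i$, then*
$$
H\Big(\sum_ia_i,\sum_iy_i\Big)\le\sum_iH_i(a_i,y_i).
$$

**Proof.** For $q\in(0,1]$ and $X,D\ge0$, let
$$
F_q(X,D)=\frac{X(2X+D)}{2X+qD}=X+(1-q)\min_{t\in\mathbb R}\Big\{\frac{t^2D}2+\frac{(1-t)^2X}q\Big\},
$$
with $F_q(0,0)=0$. Let $F_0(X,D)=X+D/2$. A minimum of linear functions is superadditive. Hence, for every $q\in[0,1]$, the function $F_q$ is nonnegative, superadditive and strictly increasing in $X$.

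Fix the $a_i$ and put $a=\sum a_i$. Suppose that the continuous function
$$
(y_1,\dots,y_k)\longmapsto H\Big(a,\sum_iy_i\Big)-\sum_iH_i(a_i,y_i),\qquad y_i\ge a_i,
$$
takes a positive value. It is nonpositive where $\sum y_i\ge b$, so it attains a positive maximum at a point with $y=\sum y_i<b$. Also $y>a$, since at $y_i=a_i$ the function is nonpositive by (3.1). Put $q=-\partial_yH(a,y)$, which lies in $[0,1]$ by Lemma 4.2.

We claim that at this point
$$
z_i(y_i)\le F_q\big(H_i(a_i,y_i),\,y_i-a_i\big)\qquad\text{for every }i .
$$
There are three cases.

- If $y_i\ge b_i$, the left side is zero.
- If $y_i=a_i$, both sides equal $z_i(a_i)$.
- If $a_i<y_i<b_i$, the first-order condition gives $-\partial_yH_i(a_i,y_i)=q$, and (4.3) gives equality.

Summing over $i$, and using the positivity of the maximum and then (4.3), we obtain
$$
\sum_iz_i(y_i)\le F_q\Big(\sum_iH_i(a_i,y_i),\,y-a\Big)<F_q\big(H(a,y),\,y-a\big)=z(y).
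$$
This contradicts (3.1). ∎

We can now prove the main result.

**Theorem 4.2.** *Let $m_1,\dots,m_k>0$, and suppose that Assumption 1 holds, as it does when $(\mu-r)^2\ge2r\sigma^2$. Then*
$$
\frac{m}{\big(1-\phi(m,m)\big)^{1-\alpha}}\le\sum_{i=1}^k\frac{m_i}{\big(1-\phi_i(m_i,m_i)\big)^{1-\alpha}}.\tag{4.4}
$$
*In particular, $\phi(m,m)\le\max_i\phi_i(m_i,m_i)$.*

**Proof.** Write (4.4) as $\Psi\le\sum\Psi_i$. Define the positive continuous function
$$
\Phi(y)=y+\frac2{\bar\alpha}H(\alpha y,y),\qquad y>0,
$$
and define $\Phi_i$ in the same way. By (4.2),
$$
\frac1{\Phi(y)}=\frac1y-\frac{\bar\alpha}{L(\alpha y,y)}\quad(y<b),\qquad\qquad \frac1{\Phi(y)}=\frac1y\quad(y\ge b).
$$
Theorem 3.1 therefore gives
$$
\int_m^Y\frac{dy}{\Phi(y)}=\ln\frac Y\Psi\qquad\text{for }Y\ge m\vee b,\tag{4.5}
$$
and the same formula holds for each separate insurer.

Define $y_i(t)$ by $\int_{m_i}^{y_i(t)}dy/\Phi_i(y)=t$, and put $Y(t)=\sum y_i(t)$. By Lemma 4.3,
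$$
Y'(t)=\sum_i\Phi_i(y_i(t))\ge\Phi(Y(t)),
$$
so $\int_m^{Y(t)}dy/\Phi(y)\ge t$. For large $t$, (4.5) gives $y_i(t)=\Psi_ie^t$. Applying (4.5) to the pooled insurer then gives $\ln\big(e^t\sum\Psi_i/\Psi\big)\ge t$, which is (4.4). ∎

**Remark 4.1.** Inequality (4.4) is sharp in two senses. By Lemma 3.1(ii), equality holds when the pairs $(\mathbf p^i,m_i)$ are proportional.

Also, the exponent $1-\alpha$ cannot be replaced by any $\gamma\in(0,1-\alpha)$. For $\mathbf p^1=\mathbf p^2$, the resulting inequality would make $x\mapsto xV_1(x,x)^{-\gamma}$ midpoint convex. However, $1/L_1(\alpha y,y)=1/(\bar\alpha y)+O(1)$ as $y\downarrow0$. So near zero this function is asymptotic to a positive multiple of the strictly concave power $x^{1-\gamma/\bar\alpha}$.

**Remark 4.2.** The Lipschitz constant $1$ is the exact threshold for Lemma 4.3. If $z_1(x)=z_2(x)=(1-x)^+/\beta$ and $z(x)=(2-x)^+/\beta$, the lemma would make $H_1(a,\cdot)$ convex. But $H_1(a,y)$ is asymptotic to a positive multiple of $(1-y)^\beta$ as $y\uparrow1$, which excludes convexity for $\beta<1$.

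## 5 Further discussions

In this section, we consider arbitrary states and drop Assumption 1. We first bound the possible harm from pooling.

**Theorem 5.1.** *Suppose that $\alpha m_i<b_i$ for all $i$, and let $w_i$ be as in Theorem 4.1. Then*
$$
\phi(u,m)\le1-\Big(1-\sum_iw_i\phi_i(u_i,m_i)\Big)^{1/(1-\alpha)}\le\frac1{1-\alpha}\sum_iw_i\phi_i(u_i,m_i).
$$

**Proof.** Let $m<b$. Since $\ell$ is non-increasing, (3.2) gives
$$
\frac d{dy}\ln R(\alpha y,y)=\frac1{L(\alpha y,y)}\Big(1-\alpha\frac{\ell(y)}{\ell(\alpha y)}\Big)\ge\frac{\bar\alpha}{L(\alpha y,y)} .
$$
Integration over $[m,b)$ yields $V(m,m)\ge R(\alpha m,m)^{1/\bar\alpha}$. Hence
$$
V(u,m)=\frac{R(\alpha m,u)}{R(\alpha m,m)}\,V(m,m)\ge R(\alpha m,u)^{1/\bar\alpha}.\tag{5.1}
$$
For $m\ge b$, this bound is immediate from (3.4). Now use Lemma 4.1, the inequalities $V_i\le R_i$, and Bernoulli's inequality. ∎

The next theorem shows that pooling can indeed do harm.

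**Theorem 5.2.** *For every $\alpha\in(0,1)$, there are a two-class common shock model, priced by the expected value principle with equal loadings, and states with $\alpha m_i<u_i<m_i<b_i$, such that*
$$
\phi(u_1+u_2,\,m_1+m_2)>\max\{\phi_1(u_1,m_1),\,\phi_2(u_2,m_2)\}.
$$

**Proof.** Take $r=1/2$, and give both classes $\eta_l=1$, $\Lambda_l=0$ and $\kappa_l=1/2$. Then $b_1=b_2=1$.

*Step 1: a limiting model.* A class with claims of constant size $W/2$ at rate $1$, and without a risky asset, has
$$
J^W(\zeta)=\max_{0\le h\le W/2}\Big\{h-\frac{h^2}{2\zeta}\Big\}.
$$
Solve $J^W(z)=(1-x)/2$, and put $1/z=0$ when there is no solution. This gives $1/z=\theta^W$, where
$$
\theta^W(x)=\begin{cases}4(W-1+x)^+/W^2,&x\le1-W/2,\\[1mm] 1/(1-x),&1-W/2<x<1.\end{cases}
$$
Let $V^W$ be (3.3) with $1/z=\theta^W$ and $b=1$. For $m_0<1$ and $\alpha m_0\le x\le m_0\wedge(1-W)$, formula (3.4) reads
$$
V^W(x,m_0)=\frac{x-\alpha m_0}{K(W)},\qquad K(W)=\ell(\alpha m_0)\,e^{I(m_0)} .
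$$
Appendix A shows that, for $m_0$ close to $1$, the function $K$ is strictly concave on an open interval with right endpoint $1-\alpha m_0$.

Choose $W_1\ne W_2$ in this interval, and let $W$ be their mean. Put $m_1=m_2=m_0$ and $u_i=\alpha m_0+sK(W_i)$. For small $s>0$,
$$
V^{W_1}(u_1,m_0)=V^{W_2}(u_2,m_0)=s>s\,\frac{K(W_1)+K(W_2)}{2K(W)}=V^W\Big(\frac{u_1+u_2}2,m_0\Big).\tag{5.2}
$$

*Step 2: approximation.* For small $\omega>0$, take $\lambda=\sigma=1$ and $\lambda_1=\lambda_2=\mu-r=\omega$. A claim of class $l$ equals $W_l/2$ with probability $1-\omega$, and is otherwise exponential with mean $1/\omega$. Put $c_l=2\int\xi_l\,d\Pi-1/2$. Since $\int\xi_l\,d\Pi\ge1$, the assumptions of Section 2 hold with $\kappa_l=1/2$.

For each of the three insurers,
$$
J(\zeta)=\frac{\omega^2\zeta}2+\sup\int\Big(h-\frac{h^2}{2\zeta}\Big)d\Pi,
$$
where $h$ denotes the total retained loss. The measure $\Pi$ is an atom of mass $(1-\omega)^2$ at $(W_1/2,W_2/2)$ plus a remainder of mass at most $4\omega$. The integrand is at most $\zeta/2$, which bounds $J$ from above. Retentions $\xi_l\wedge d_l$ with fixed $d_l$ give the matching lower bound. Thus, as $\omega\downarrow0$, we have $J_i\to J^{W_i}$ and $J\to J^{2W}$ pointwise.

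The limits are strictly increasing, and $J^{2W}(2\zeta)=2J^W(\zeta)$. Hence $1/z_i(x)\to\theta^{W_i}(x)$ and $2/z(2x)\to\theta^W(x)$ for $x<1$. By monotonicity, the convergence is locally bounded. Since $1/L(\alpha y,y)\le1/(\bar\alpha y)$, dominated convergence applies to (3.3). The three survival probabilities therefore converge to the three values in (5.2), and the strict inequality holds for small $\omega$. ∎

**Remark 5.1.** In this example the insurers start close to their drawdown levels, and Assumption 1 fails. So the two hypotheses of Theorem 4.2, namely $u_i=m_i$ and Assumption 1, cannot both be removed from (2.1). We do not know whether either can be removed alone.

## 6 Some properties and a numerical example

By (3.3), $\phi(u,u)$ decreases continuously and strictly from $1$ to $0$ on $(0,b]$. For $\varepsilon\in(0,1)$, define the *drawdown capital* $C(\mathbf p)$ as the solution $u$ of $\phi(u,u)=\varepsilon$, and put $C(\mathbf 0)=0$.

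**Corollary 6.1.** *For every $\varepsilon\in(0,1)$ and every claim measure $\Pi$, the following statements hold.*

*(i) If $\alpha=0$ or $\Delta\ge r$, then $C$ is positively homogeneous and subadditive on $[0,\infty)^n$.*

*(ii) In the same cases, there are charges $e_1,\dots,e_n$ with $\sum_le_l=C(\mathbf 1)$ such that $\sum_{l\in A}e_l\le C(\mathbf 1_A)$ for every group $A$ of classes.*

*(iii) In all cases,*
$$
C\Big(\sum_i\mathbf p^i\Big)\le\Big(1+\frac{\ln(1-\alpha)}{\ln\varepsilon}\Big)\sum_iC(\mathbf p^i).
$$

**Proof.** (i) Homogeneity follows from Lemma 3.1(ii). For subadditivity, apply Theorem 4.1 or Theorem 4.2 with $u_i=m_i=C(\mathbf p^i)$.

(ii) We follow Aubin [3] and Denault [7]. By (i), $C$ is convex, so it has a subgradient $e$ at the interior point $\mathbf 1$. Homogeneity gives $e\cdot\mathbf 1=C(\mathbf 1)$, and hence $e\cdot\mathbf p\le C(\mathbf p)$ for all $\mathbf p$.

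(iii) Let $m=\sum C(\mathbf p^i)$, and let $N\ge1$ be the stated factor. We may assume $Nm<b$. Lemma 4.1 and (3.4) give $1-R(\alpha m,m)\le\varepsilon$. From the definitions,
$$
1-R(\alpha y,y)=\exp\Big(-\int_{\alpha y}^y\frac{dx}{\ell(x)}\Big).
$$
Since $\ell$ is non-increasing, replacing $y=m$ by $y=Nm$ multiplies the integral by at least $N$. Thus $1-R(\alpha Nm,Nm)\le\varepsilon^N=\bar\alpha\varepsilon$. By (5.1) and Bernoulli's inequality, $\phi(Nm,Nm)\le\varepsilon$. ∎

For $\alpha=0.1$ and $\varepsilon=0.005$, the factor in (iii) is below $1.02$, whatever the market and the number of classes.

**Example 6.1.** We take the parameters of the first numerical example in [10]. The market has $r=0.1$, $\mu=0.5$ and $\sigma=1$. The intensities are $\lambda=2$, $\lambda_1=3$ and $\lambda_2=5$, and the claim sizes have tails $(1+x)^{-3}$ and $e^{-2x}$. The reinsurer's loadings are $\eta_1=0.4$ and $\eta_2=0.25$, with $\Lambda_1=\Lambda_2=0$. The insurer's own loadings are $0.2$ and $0.1$, so $\kappa=1.025$. Here $\Delta=0.08<r$, and we check Assumption 1 directly.

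At $\zeta=5$, the best investment is $\pi=2$. Combining it with full retention gives
$$
J(5)\ge0.4+1.875-0.95=1.325>\kappa,
$$
so $z(0)<5$. For any given $h_2$, pointwise maximization at $\zeta=5$ gives $h_1(x)=x\wedge d$, where $d=2-0.4\int h_2\,dF_2\ge1.8$. Every such control satisfies
$$
v^2\ge4+5\Big(\frac d{1+d}\Big)^2>6 .
$$
Hence $J(\zeta)-J(5)\ge3(1/5-1/\zeta)$ for $\zeta>5$, and so $J'(5+)\ge0.12>r$. By concavity, all slopes of $J$ on $[0,5]$ exceed $r$. Therefore $z$ is $1$-Lipschitz on $[0,\infty)$.

Consequently, for these two classes, (4.4) holds for all $m_1$, $m_2$ and $\alpha$. Pooling them never requires additional capital, at any level $\varepsilon$.

## 7 Conclusions

In this paper, we compare an optimally managed multi-class insurer with its optimally managed parts. When the drawdown level is fixed, the pooled insurer is always at least as safe as its least safe part. When the level moves, the same holds for insurers that start at their running maxima, provided Assumption 1 is satisfied. If the squared Sharpe ratio is at least twice the interest rate, drawdown capital is therefore subadditive and has a stable allocation. In other states pooling can increase the drawdown probability, but by at most the factor $1/(1-\alpha)$.

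The main open question is whether (4.4) holds without Assumption 1. Remark 4.2 shows that a proof would have to bypass Lemma 4.3. All our results concern the diffusion model, and the corresponding question for the controlled Cramér–Lundberg process also remains to be studied.

## Appendix A Auxiliary functions

We prove the concavity used in Theorem 5.2. Define
$$
S(t)=\begin{cases}2e^{-1/2}\,t,&0\le t\le1/2,\\ e^{-2(1-t)^2},&1/2\le t\le1,\\ 1,&t\ge1,\end{cases}\qquad \Sigma(t)=\int_0^tS(w)\,dw,\qquad c=\Sigma(1).
$$
The function $S$ is concave with $S(0)=0$ and $S(1)=1$, so $1/2\le c\le1$. Hence $\rho=(1-c)/c$ lies in $[0,1]$.

Let $2(1-m_0)\le W\le1-\alpha m_0$. Then $\exp\big(-\int_{\alpha m_0}^x\theta^W\big)=S\big((1-x)/W\big)$. It follows that
$$
\ell(\alpha m_0)=1-\alpha m_0-(1-c)W,
$$
which is affine in $W$. For $m_0\le y\le1$ and $t=(1-\alpha y)/W$, we also have
$$
\ell(\alpha y)=\frac{W\Sigma(t)}{S(t)},\qquad g(\alpha y,y)=\frac{W\Sigma(t)-e^{-1/2}(1-y)^2/W}{S(t)} .
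$$
Consequently,
$$
\ell(\alpha m_0)I(m_0)=\alpha e^{-1/2}\int_{m_0}^1(1-y)^2\,G\,dy,\qquad G=\frac{\big[1-\alpha m_0-(1-c)W\big]S(t)}{W\Sigma(t)\big[W^2\Sigma(t)-e^{-1/2}(1-y)^2\big]} .
$$

Take $m_0$ near $1$ and $W$ near $\bar\alpha$, so that $t$ is near $1$. There $S$ is $C^1$, and $S''$ is bounded and continuous except at $t=1$. Hence $K$ is $C^2$ in $W$, and we may differentiate twice under the integral. Moreover, $I(m_0)$ and its first two derivatives in $W$ are $O((1-m_0)^3)$. Writing $K=\ell+\ell I+\ell(e^I-1-I)$, we obtain
$$
K''(W)=\alpha e^{-1/2}\int_{m_0}^1(1-y)^2\,\partial_W^2G\,dy+O\big((1-m_0)^6\big).\tag{A.1}
$$

Let $W\uparrow1-\alpha m_0$. In the limit, $t<1$ for every $y>m_0$, so only the branch $S(t)=e^{-2(1-t)^2}$ enters (A.1). As $m_0\uparrow1$, the values of $\partial_W^2G$ then converge uniformly to the value computed on this branch at $y=m_0=1$ and $W=\bar\alpha$.

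To find its sign, put $y=m_0=1$ and $W=\bar\alpha(1+\chi)$. Then
$$
S(t)=1-2\chi^2+O(\chi^3),\qquad W\Sigma(t)=c\bar\alpha(1-\rho\chi)+O(\chi^3),
$$
and the bracket in the numerator of $G$ equals $c\bar\alpha(1-\rho\chi)$. Therefore
$$
c\bar\alpha^2G=\frac{1-2\chi^2}{(1+\chi)(1-\rho\chi)}+O(\chi^3)=1+(\rho-1)\chi+(\rho^2-\rho-1)\chi^2+O(\chi^3).
$$
Since $\rho^2-\rho-1\le-1$, the integral in (A.1) is negative and of exact order $(1-m_0)^3$. Thus, for $m_0$ close to $1$, we have $K''<0$ on an interval with right endpoint $1-\alpha m_0$. ∎
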